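# Transfinite Towers of Logarithms in Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite separable dataset, gradient descent for logistic regression follows a finite combination of $\log t,\log\log t,\dots$, up to a bounded residual. We ask how far this tower continues when the dataset is infinite. We study nested features, which in the finite case are exactly the data with the tallest possible tower. For every distribution of such features, we find the growth rate of the weight on each gap of its support, including the leading constant. The tower can have any countable ordinal as its height. On explicit distributions a weight grows like $\log^* t$, or like the inverse Ackermann function. On another, a weight tends to infinity, but Peano arithmetic cannot prove that it does. We also give an exact criterion for the tower to stop. The results hold for every step size, every starting point and every loss with an exponential tail.

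## 1. Introduction

When the logistic loss is minimized on separable data, the weights diverge, and the way they diverge decides which predictor is learned. Soudry, Hoffer, Nacson, Gunasekar and Srebro (2018) proved that the leading term is the hard margin SVM solution multiplied by $\log t$. To cover degenerate datasets they went further, and showed in their Theorem 13 that

$$
\mathbf w(t)=\sum_{m=1}^{M}\hat{\mathbf w}_m\log^{\circ m}(t)+O(1). \tag{1}
$$

Here $\log^{\circ m}$ is the $m$-fold logarithm, and each $\hat{\mathbf w}_m$ solves an SVM problem on data left over by the previous ones. We call $M$ the *height* of the tower.

The recursion ends because it runs out of data points. If we train on a distribution, it need not end, and some points may survive all the finitely numbered rounds. Do the weights belonging to those points keep growing? If so, what function comes after all the iterated logarithms?

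We show that the tower continues through the countable ordinals, and that its levels are inverses of the fast-growing functions of proof theory. For example, run kernel logistic regression with the kernel $\min(z,z')$ and positive labels, and let $f_t$ be the predictor after $t$ steps. Generate the input by drawing a uniform number in $[0,1]$ and rounding it up to the set

$$
\{1\}\cup\Big\{\tfrac12\Big(1-\sum_{i\in A}2^{-i}\Big):A\in\mathcal A\Big\},
$$

where $\mathcal A$ is a family of finite sets of positive integers.

- If $\mathcal A$ consists of the sets with at most one element, then $f_t(1)-f_t(\frac12)\sim(\log4)\log^*t$. Here $\log^*t$ counts the logarithms needed to bring $t$ below one.
- If $\mathcal A$ consists of the empty set and the sets with $|A|\le\min A$, then the same difference is asymptotic to $\log 4$ times the inverse Ackermann function of $t$.

No slowly growing function is written into these distributions. The dynamics produces it. Both rates follow from one formula, valid for every input distribution bounded away from zero.

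## 2. Main Results

We first recall the recursion behind eq. 1. In each round, solve the SVM problem for the current points. Discard the points off the margin, and those with a positive coefficient in some dual solution. Project the remaining points orthogonally to the latter group, and repeat. Each round discards a point, so a dataset of $N$ points has $M\le N$.

**Lemma 1.** *A separable dataset has $M=N$ if and only if its points can be ordered so that $\mathbf x_n=\mathbf v_1+\dots+\mathbf v_n$, with nonzero and pairwise orthogonal $\mathbf v_m$. In that case $\hat{\mathbf w}_m=\mathbf v_m/\|\mathbf v_m\|^2$.*

**Proof.** If $M=N$, round $m$ discards a single point $\mathbf x_m$, the only one with a positive coefficient. Let $\mathbf v_m$ be its projection in that round. These are the Gram–Schmidt vectors of the data, and $\hat{\mathbf w}_m=\mathbf v_m/\|\mathbf v_m\|^2$. All later points lie on the margin, so $\langle\mathbf x_n,\mathbf v_m\rangle=\|\mathbf v_m\|^2$ for $n\ge m$. This gives the stated form. Conversely, for such data $\mathbf v_m/\|\mathbf v_m\|^2$ satisfies the KKT conditions of round $m$, and the dual solution is unique by linear independence. ∎

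After rescaling, these datasets are isometric to finite subsets of the curve of *nested features*

$$
\mathbf x(z)=\mathbf 1_{[0,z]}\in L^2[0,1],\qquad \langle\mathbf x(z),\mathbf x(z')\rangle=\min(z,z').
$$

This is the thermometer code of an ordered variable, and also the feature map of the Brownian kernel. We take all labels positive. A second class placed at negative inputs, with features $-\mathbf 1_{[z,0]}$, would use orthogonal coordinates and evolve independently.

Let $\mu$ be a probability measure on $[0,1]$ with support $S$, and let $\mathcal L(\mathbf w)=\int\ell(\langle\mathbf w,\mathbf x(z)\rangle)\,d\mu(z)$.

**Assumption 1.** *The data have a positive margin, that is, $\min S>0$.*

**Assumption 2.** *The loss tends to zero at $+\infty$. The function $\phi=-\ell'$ is continuous and positive, and $e^{r}\phi(r)\to1$ as $r\to\infty$.*

Assumption 2 covers the logistic and exponential losses and, after normalization, all losses for which eq. 1 was proved. Writing $f_t(z)=\langle\mathbf w(t),\mathbf x(z)\rangle$, gradient descent takes the form

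$$
\mathbf w(t+1)=\mathbf w(t)+\eta\int\phi(f_t(z))\,\mathbf x(z)\,d\mu(z). \tag{2}
$$

A *gap* is an interval $(u,v)$ that misses $S$ and has both endpoints in $S\cup\{0\}$. The function $\mathbf w(t)-\mathbf w(0)$ is constant on a gap. We call

$$
\lambda(t)=\int_u^v\big(\mathbf w(t)-\mathbf w(0)\big)=f_t(v)-f_t(u)-\big(f_0(v)-f_0(u)\big)
$$

the *weight* of the gap. For finite data, the $m$-th gap has weight $\log^{\circ m}t+O(1)$.

To describe the general case, put $\operatorname{Log}r=\log(1+r)$ and $\operatorname{Exp}r=e^r-1$.

**Definition 2.** For $z<z'$, let

$$
a(z,z')=\int_{(z,z']}(r-z)\,d\mu(r),\qquad \kappa(z,z')=\log\frac1{a(z,z')}\in[0,\infty].
$$

A *chain* from $z$ is a sequence $z=z_0>z_1>\dots>z_k\ge0$, with $k\ge0$. Its $j$-th *link* has *cost* $\kappa_j=\kappa(z_j,z_{j-1})$. Its *value* at time $t$ is $V_0$, where

$$
V_k=\operatorname{Log}t,\qquad V_{j-1}=\kappa_j+\operatorname{Log}V_j. \tag{3}
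$$

The *nested logarithm* $\Lambda_t(z)$ is the infimum of the values of all chains from $z$.

Each link buys one more logarithm, and a link is expensive when it is short or carries little mass. Gradient descent realizes the best such trade.

**Theorem 3.** *Under Assumptions 1 and 2, take any step size $\eta>0$, any starting point, and any gap $(u,v)$. For every $\varepsilon>0$ and all $t\geq1$,*

$$
(1-\varepsilon)\Lambda_t(u)-C_\varepsilon\;\le\;\lambda(t)\;\le\;\Lambda_t(u)+C .
$$

*Both constants are independent of $t$, and $C$ depends only on $\ell$, $\eta$ and $\|\mathbf w(0)\|$. In particular, either $\lambda(t)$ and $\Lambda_t(u)$ are both bounded, or $\lambda(t)\sim\Lambda_t(u)$.*

**Proof Sketch (full proof in Appendix A).** Give each input a clock $\sigma_t(z)$ that measures the total gradient weight it has received. For $z<z'$, the data in $(z,z']$ have raised $f_t(z')-f_t(z)$ by at least a constant times $a(z,z')\sigma_t(z')$. The clock at $z$ therefore runs faster than the clock at $z'$, by a factor exponential in this quantity. Summing over time gives

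$$
\sigma_t(z')\lesssim \frac{\operatorname{Log}\sigma_t(z)}{a(z,z')} .
$$

The logarithm of this inequality is one step of eq. 3, and the upper bound follows.

For the lower bound we fix $t$ and construct a chain from the predictor itself. We cut $[0,u]$ into layers, across each of which $f_t-f_0$ changes by one. Layers with very little mass cannot bend the predictor, so the remaining layers are frequent enough to serve as links. A separate choice of the first link gives the sharp constant.

**Well-Ordered Datasets.** Suppose $S$ contains no infinite decreasing sequence. Then $S\cup\{0\}$ has an increasing enumeration $(u_\xi)_{\xi\le M}$, where $M$ is a countable ordinal. Every countable $M\ge1$ occurs.

We continue the SVM recursion at limit ordinals by projecting orthogonally to all discarded points and dropping any point that becomes zero. As in Lemma 1, round $\xi$ (now counted from zero) returns

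$$
\hat{\mathbf w}_\xi=\mathbf 1_{(u_\xi,u_{\xi+1})}/(u_{\xi+1}-u_\xi).
$$

**Theorem 4.** *Under the conditions of Theorem 3, if $S$ is well ordered, then*

$$
\mathbf w(t)=\mathbf w(0)+\sum_{\xi<M}\hat{\mathbf w}_\xi\,\lambda_\xi(t),\qquad \lambda_\xi(t)\sim\Lambda_t(u_\xi)\to\infty\quad\text{for every }\xi<M .
$$

*Moreover $\lambda_0=\log t+O(1)$ and $\lambda_{\xi+1}=\log\lambda_\xi+O(1)$. Whenever $\zeta<\xi$, we have $\lambda_\xi\le\log\lambda_\zeta+O(1)$. The constants may depend on the levels.*

The finite levels agree with eq. 1. Each infinite level diverges, more slowly than every iterated logarithm.

**Where the Tower Stops.** Decreasing sequences in the data can stop the growth altogether.

**Theorem 5.** *Under the conditions of Theorem 3, the weight of a gap $(u,v)$ is bounded if and only if there are $K<\infty$ and an infinite sequence $u=z_0>z_1>\cdots\geq0$ such that*

$$
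\kappa(z_j,z_{j-1})\le\operatorname{Exp}^{\circ(j-1)}(K)\qquad\text{for all }j\ge1 .
$$

For instance, atoms of mass proportional to $2^{-j}$ at the points $b+2^{-j}$ give costs $O(j)$. So does a density bounded below on an interval. In both cases the weights of all gaps further to the right converge.

**Earlier Work on Towers of Logarithms.** The closest result is eq. 1. Ji and Telgarsky (2018) give rates of directional convergence for arbitrary finite data. Haiden, Katzarkov, Kontsevich and Pandit (2018, 2023) found iterated logarithms in gradient flows on quiver representations and vector bundles. The filtrations behind these expansions are developed by Ibáñez Núñez (2023) and Lam (2026). All these towers are finite.

Logarithms indexed by ordinals exist as formal objects in the hyperseries of van den Dries, van der Hoeven and Kaplan (2019). There the derivative of each logarithm is the reciprocal of the product of all earlier terms of the sequence $t,\log t,\dots$. Eq. 2 on a well-ordered set has the same structure, up to weights and lower-order terms. We know of no earlier appearance of such levels in an optimization algorithm.

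**Analogies with Proof Theory.** A chain is a descending sequence whose steps are limited by a growing budget. Such controlled descents are a standard source of fast-growing functions (Ketonen and Solovay, 1981; Buchholz, Cichon and Weiermann, 1994), and Appendix C adapts that idea. Corollary 7 below is in the tradition of Kirby and Paris (1982). It is closest to the work of Erickson, Nivasch and Xu (2022), who obtain unprovable statements from a well-ordered set of reals. Theorem 5 parallels the convergence test of Herschfeld (1935) for nested radicals.

## 3. Implications: Rates of Growth

For each countable ordinal $\beta\ge1$, fix a sequence $\beta[1],\beta[2],\dots$ of smaller ordinals. If $\beta$ is a successor, the sequence is constantly $\beta-1$. If $\beta$ is a limit, it increases to $\beta$. Define subsets of $[0,1]$ and functions on the positive integers by

$$
S_0=\{0,1\},\qquad S_\beta=\{1\}\cup\bigcup_{j\ge1}\big(1-2^{1-j}+2^{-j}S_{\beta[j]}\big),
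$$

$$
F_0(n)=4^n,\qquad F_\beta(n)=F_{\beta[1]}\circ\dots\circ F_{\beta[n]}(n).
$$

By induction, $S_\beta$ is closed and well ordered, of type $\omega^\beta+1$. The functions form a fast-growing hierarchy, with $F_{\beta+1}(n)=F_\beta^{\circ n}(n)$. Write $F_\beta^{-1}(t)=\min\{n\geq1:F_\beta(n)\ge t\}$.

Let $\mu_\beta$ be the law of a uniform number in $[0,1]$ rounded up to $\frac12S_\beta\cup\{1\}$. Its last gap is $(\frac12,1)$, at level $\omega^\beta$ of the tower.

**Theorem 6.** *Let $\beta\ge1$ be countable. Under Assumption 2, for any step size and starting point, gradient descent on $\mu_\beta$ satisfies*

$$
f_t(1)-f_t(\tfrac12)\sim(\log4)\,F_\beta^{-1}(t).
$$

The function $F_1(n)$ is a tower of $n$ exponentials, so $F_1^{-1}(t)\sim\log^*t$. With $\omega[j]=j-1$ we have $F_{n-1}(n)\le F_\omega(n)\le F_n(n)$, so $F_\omega$ is a version of Ackermann's function. Writing $1-S_1$ and $1-S_\omega$ in binary gives the two examples of the introduction. The second family of sets is that of Schreier (1930).

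Arbitrarily slow rates are easy to obtain if the data may contain arbitrarily small masses at prescribed places. That is not the mechanism here. An atom of $\mu_\beta$ below $\frac12$ is specified by the indices $j_1,\dots,j_r$ chosen in the recursion, and its mass is $2^{-1-j_1-\dots-j_r}$. Only the arrangement of the atoms depends on $\beta$.

At the ordinal $\varepsilon_0$, the growth becomes too slow for Peano arithmetic (PA) to verify.

**Corollary 7.** *Run gradient descent on $\mu_{\varepsilon_0}$, defined with the standard fundamental sequences, using the logistic loss, $\eta=1$ and $\mathbf w(0)=0$. The relation $f_t(1)-f_t(\frac12)>k$ is definable by a $\Sigma_1$ formula in $t$ and $k$. For any such formula, the sentence*

$$
\forall k\ \exists t:\quad f_t(1)-f_t(\tfrac12)>k
$$

*is true and is not provable in PA.*

The upper bound of Theorem 3 is uniform over datasets, so it also adds to eq. 1 for finite data. Soudry et al. recommend the validation error as a guide for stopping. That error can remain unchanged for a non-elementary number of steps and then improve.

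**Corollary 8.** *Minimize the average logistic loss on the points $N^{-1/2}(\mathbf e_1+\dots+\mathbf e_n)$, $1\le n\le N$, with $\eta=1$ and $\mathbf w(0)=0$. For large $N$, the positive validation point $\mathbf e_{N-1}-N^3\mathbf e_N$ is misclassified at every step*

$$
1\le t\le\operatorname{Exp}^{\circ(N-1)}(2\log N),
$$

*and is correctly classified at all sufficiently late steps.*

## 4. Extensions

### 4.1 Other Optimization Methods

Nacson et al. (2019) speed up margin maximization exponentially by normalizing the gradient. This does not change the rates of Theorem 6.

Appendix A proves Theorem 3 for any positive step sizes with $\sup_s\eta_s\mathcal L(\mathbf w(s))<\infty$, with $t$ replaced by $T=\sum_{s<t}\eta_s$. Take $\eta_s=\eta/\mathcal L(\mathbf w(s))$. The margins never decrease and gain at most a constant per step, so $c\,t\le T\le e^{Ct}$ for positive constants $c,C$. By eq. 11 below, $F_\beta^{-1}(T)=F_\beta^{-1}(t)+O(1)$. Theorem 6 therefore holds for this method, with the same constant.

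### 4.2 Other Loss Functions

With a polynomial tail the tower collapses. Suppose $\phi$ is positive and continuous, and $r^p\phi(r)\to1$ for some $p>1$. The function $g_t=f_t-f_0$ is concave and nondecreasing, with $g_t(0)=0$, so

$$
(\min S)\,g_t(1)\le g_t(z)\le g_t(1)\qquad\text{for }z\in S.
$$

Hence the numbers $\phi(f_t(z))$, $z\in S$, are within a constant factor of each other, uniformly in $t$. Summing eq. 2 shows that the weights of any two gaps are also within a constant factor of each other.

## 5. Summary

We studied gradient descent with an exponentially tailed loss on arbitrary distributions of nested features, and found the following.

1. The weight of each gap grows like the cheapest nested logarithm that the data to its left can support.
2. On well-ordered data, the tower of logarithms has one level for each gap. Its infinite levels include $\log^*t$, the inverse Ackermann function, and rates whose divergence PA cannot prove.
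3. The tower stops exactly when there is an infinite descent whose costs grow no faster than iterated exponentials.

Our results do not cover general infinite datasets in a Hilbert space. At limit levels we identify the leading term, without the bounded error of eq. 1. The rates are also far too slow to be seen in an experiment. They show that a smooth convex problem with a positive margin can have time scales throughout the fast-growing hierarchy.

# Appendix

## A. Proof of Theorem 3

### A.1 Auxiliary notation

The quantity $a(z,z')$ is continuous and nonincreasing in $z$, nondecreasing in $z'$, and at most $z'-z$. We use four facts about chains.

- **(C1)** $\Lambda_t(z)$ is nonincreasing in $z$ and at most $\operatorname{Log}t$. For $z<z'$, $\Lambda_t(z')\le\kappa(z,z')+\operatorname{Log}\Lambda_t(z)$.
- **(C2)** In a chain of finite value, rounding $z_1,\dots,z_k$ down to $S\cup\{0\}$ increases no cost.
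- **(C3)** Raising every cost by $C_1$ raises the value by at most any $C_2$ with $C_2\ge C_1+\operatorname{Log}C_2$. This follows by induction from eq. 3, since $\operatorname{Log}$ is subadditive.
- **(C4)** $|\Lambda_{\eta t}-\Lambda_t|\le|\log\eta|$, since $\operatorname{Log}$ is 1-Lipschitz.

We allow step sizes $\eta_s$ as in Section 4.1, and put $T=\sum_{s<t}\eta_s$. By (C4), it suffices to prove the theorem with $\Lambda_T$. Define

$$
g_t=f_t-f_0,\quad \tau_t(z)=\sum_{s<t}\eta_s\phi(f_s(z)),\quad \sigma_t(z)=\sum_{s<t}\eta_se^{-g_s(z)},\quad W_t(z)=\int_{(z,1]}\tau_t\,d\mu .
$$

Eq. 2 gives $g_t(z)=\int\min(z,r)\tau_t(r)\,d\mu(r)$. Hence, for $z\le z'$,

$$
g_t(z')-g_t(z)=\int_{(z,z']}(r-z)\tau_t(r)\,d\mu(r)+(z'-z)W_t(z')\le(z'-z)W_t(z). \tag{4}
$$

This difference is nonnegative and nondecreasing in $t$. It follows that $\sigma_t$ is nonincreasing in $z$, that $\sigma_t(0)=T$, and that

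$$
\sigma_t(z)\le\sigma_t(z')\,e^{g_t(z')-g_t(z)} . \tag{5}
$$

We have $|f_0|\le\|\mathbf w(0)\|$ and $g_t\ge0$. On $[-\|\mathbf w(0)\|,\infty)$, both $\phi(r)$ and $\ell(r)$ are within constant factors of $e^{-r}$. So there is $A\ge1$ with

$$
A^{-1}e^{-g_t}\le\phi(f_t)\le Ae^{-g_t},\qquad A^{-1}\sigma_t\le\tau_t\le A\sigma_t,\qquad 0\le g_{t+1}-g_t\le A . \tag{6}
$$

For a constant step size, $A$ depends only on $\ell$, $\eta$ and $\|\mathbf w(0)\|$. Finally, for a gap of length $c=v-u$, eq. 4 gives $\lambda(t)=cW_t(u)$.

### A.2 The upper bound

Fix $z<z'$ with $a=a(z,z')>0$, and let $D_s=g_s(z')-g_s(z)$. By eqs. 4 and 6,

$$
D_s\ge D_{s+1}-A\ge a\,\sigma_{s+1}(z')/A-A .
$$

Therefore, using $a\le1\le A$,

$$
\sigma_t(z)=\sum_{s<t}\big(\sigma_{s+1}(z')-\sigma_s(z')\big)e^{D_s}\ge e^{-A}\int_0^{\sigma_t(z')}e^{ar/A}\,dr\ge e^{-A}\big(e^{a\sigma_t(z')/A}-1\big).
$$

Solving for $\sigma_t(z')$ and using concavity of $\operatorname{Log}$, we get $\sigma_t(z')\le(Ae^A/a)\operatorname{Log}\sigma_t(z)$. With $C_1=A+\log A$, this implies

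$$
\operatorname{Log}\sigma_t(z')\le\kappa(z,z')+C_1+\operatorname{Log}\operatorname{Log}\sigma_t(z).
$$

Apply this along a chain from $u$, whose last point has $\sigma_t(z_k)\le T$. By (C3),

$$
\operatorname{Log}\sigma_t(u)\le\Lambda_T(u)+C_2 . \tag{7}
$$

All the mass to the right of $u$ lies in $[v,1]$. Hence

$$
\lambda(s+1)-\lambda(s)\le A\eta_se^{-g_s(v)}=Ae^{-\lambda(s)}\big(\sigma_{s+1}(u)-\sigma_s(u)\big).
$$

The left side is also at most $A$, so $e^{\lambda(s+1)}-e^{\lambda(s)}\le Ae^A(\sigma_{s+1}(u)-\sigma_s(u))$. Summing gives

$$
\lambda(t)\le\operatorname{Log}\sigma_t(u)+C_1 . \tag{8}
$$

Eqs. 7 and 8 prove the upper bound.

### A.3 The lower bound

Fix $t\ge1$ and drop it from the notation, writing $\Lambda=\Lambda_T$. Let $0<\varepsilon<1$.

**Step 1: bounding the clocks.** Put $v'=\min(1,v+\varepsilon c)$ and $p=\mu([v,v'])$. Since $v\in S$ and $\mu((u,v))=0$, we have $p>0$. From $\lambda/c=W(u)\ge p\,\sigma(v')/A$ we get $\sigma(v')\le A\lambda/(cp)$. Eq. 4 gives $g(v')-g(u)\le(1+\varepsilon)\lambda$.

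For $z\in[0,u]$, let $G(z)=g(u)-g(z)$. By eq. 5,

$$
\tau(z)\le A\sigma(z)\le\frac{A^2\lambda}{cp}\,e^{(1+\varepsilon)\lambda+G(z)} .
$$

Set $m=\lceil(1+2\varepsilon)\lambda+C_3\rceil$ and $H=m+G$. For a large constant $C_3$ independent of $t$, we obtain $\tau\le A\sigma\le e^H$ on $[0,u]$. In particular,

$$
\operatorname{Log}T\le H(0)+1. \tag{9}
$$

If $u=0$, this gives $\Lambda(u)\le m+1$ and we are done.

Assume $u>0$. Then $u\in S$, and every interval $(u-\delta,u]$ has positive mass. So $a_0=a(\max(0,u-\varepsilon c/4),u)$ lies in $(0,1]$. We enlarge $C_3$ so that

$$
m\ge\max(8,4/\varepsilon),\qquad W(u)+1\le m/c+1\le a_0e^m .
$$

**Step 2: layers.** The function $H$ is continuous and strictly decreasing, with $H(u)=m$. For an integer $i\ge m$, let $b_i$ be the point where $H=i$, or $b_i=0$ if $i>H(0)$. The layers $Y_i=(b_{i+1},b_i]$ partition $(0,u]$, and only finitely many are nonempty.

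Call $Y_i$ *heavy* if $\mu(Y_i)\ge e^{-2i}$. Since $\tau\le e^{i+1}$ on $Y_i$, the other layers together contribute at most $\sum_{i\ge m}e^{1-i}\le1$ to $\int\tau\,d\mu$.

The *anchors* are $0$ and the right endpoints of the heavy layers. Let $\pi(i)$ be the largest anchor not exceeding $b_i$. No heavy layer meets $(\pi(i),b_i]$, and $\tau\le e^i$ on $(b_i,u]$. Hence

$$
\int_{(\pi(i),b_i]}\tau\,d\mu\le1,\qquad W(\pi(i))\le W(u)+e^i+1\le2e^i. \tag{10}
$$

**Step 3: every anchor $z$ satisfies $\Lambda(z)\le5H(z)$.** We argue by induction over the anchors from left to right. For $z=0$, use eq. 9. Otherwise $z=b_i$ with $Y_i$ heavy, and $H(z)=i$. If $H(0)<i+2$, eq. 9 and (C1) give $\Lambda(z)\le i+3\le 5i$.

If $H(0)\ge i+2$, let $z'=\pi(i+2)$. By eqs. 4 and 10, $H$ is $2e^{i+2}$-Lipschitz on $[z',u]$. Thus

$$
b_{i+1}-b_{i+2}\ge\tfrac12e^{-i-2},\qquad H(z')\le m+2e^{i+2}\le3e^{i+2}.
$$

The first bound gives $a(z',z)\ge\mu(Y_i)(b_{i+1}-b_{i+2})\ge e^{-3i-3}$. By (C1) and the induction hypothesis,

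$$
\Lambda(z)\le3i+3+\operatorname{Log}(15e^{i+2})\le4i+8\le5i .
$$

**Step 4: the first link.** Let $i=\lceil(1+\varepsilon)m\rceil$. If $H(0)<i$, then $\Lambda(u)\le i+1$ by eq. 9. Otherwise let $z=\pi(i)$. Then $G(z)\ge\varepsilon m$, and so $H(z)\le(1+1/\varepsilon)G(z)$. Eqs. 4 and 10 give

$$
G(z)\le(u-z)W(u)+1+e^ia(z,u).
$$

We claim that $e^ia(z,u)\ge G(z)/2$. This is immediate if $(u-z)W(u)+1\le G(z)/2$. If that inequality fails, then $(u-z)W(u)>\varepsilon m/4$. Since $W(u)\le m/c$, this forces $u-z>\varepsilon c/4$, and so $a(z,u)\ge a_0$. In this case

$$
G(z)/2<W(u)+1\le a_0e^m\le e^ia(z,u),
$$

and the claim holds again.

By (C1) and Step 3,

$$
\Lambda(u)\le i+\log\frac2{G(z)}+\log\big(6H(z)\big)\le i+\log\big(12(1+1/\varepsilon)\big).
$$

In every case $\Lambda(u)\le(1+\varepsilon)(1+2\varepsilon)\lambda+O(1)$, with a constant independent of $t$. Since $\varepsilon$ was arbitrary, the lower bound follows. The last assertion of the theorem holds because $\lambda(t)$ and $\Lambda_t(u)$ are nondecreasing in $t$. ∎

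## B. Proofs of Theorems 4 and 5

### B.1 Proof of Theorem 4

A well-ordered set of reals is countable, so the gaps cover almost all of $[0,\max S]$. The function $\mathbf w(t)-\mathbf w(0)$ is constant on each gap and vanishes beyond $\max S$. This gives the expansion.

We show that $\Lambda_t(u_\xi)\to\infty$ by transfinite induction. Fix $K$. For large $t$, the chain with no links has value above $K$. By (C2), we need only consider other chains inside $S\cup\{0\}$.

If such a chain has value at most $K$, then $u_\xi-z_1\ge a(z_1,u_\xi)\ge e^{-K}$. So $z_1\le u_\zeta$, where $u_\zeta$ is the largest point of the closed set $S\cup\{0\}$ not exceeding $u_\xi-e^{-K}$. Here $\zeta<\xi$ does not depend on the chain or on $t$. The value is then at least $\operatorname{Log}\Lambda_t(u_\zeta)$, which exceeds $K$ for large $t$ by induction. Hence $\Lambda_t(u_\xi)\to\infty$, and Theorem 3 gives $\lambda_\xi\sim\Lambda_t(u_\xi)$.

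The point $u_{\xi+1}$ is isolated in $S$, so it has mass $p_\xi>0$. Let $c_\xi=u_{\xi+1}-u_\xi$. Since $\lambda_\xi=c_\xi W_t(u_\xi)$,

$$
\frac{c_\xi p_\xi}A\,\sigma_t(u_{\xi+1})\le\lambda_\xi(t)\le A\,\sigma_t(u_{\xi+1}).
$$

Keeping only this atom in one update gives

$$
e^{\lambda_\xi(s+1)}-e^{\lambda_\xi(s)}\ge e^{\lambda_\xi(s)}\big(\lambda_\xi(s+1)-\lambda_\xi(s)\big)\ge\frac{c_\xi p_\xi}A\big(\sigma_{s+1}(u_\xi)-\sigma_s(u_\xi)\big).
$$

Summing, and combining with eq. 8, yields $\lambda_\xi=\operatorname{Log}\sigma_t(u_\xi)+O(1)$. The remaining assertions follow, because $\sigma_t(0)=\eta t$ and $\sigma_t(u_\xi)\le\sigma_t(u_{\zeta+1})$ for $\zeta<\xi$. ∎

### B.2 Proof of Theorem 5

We may assume $K\ge2$. Write $E_j=\operatorname{Exp}^{\circ j}(K)$.

**Lemma 9.** *If a chain with $k$ links has $\kappa_j\le E_{j-1}$ for all $j$, and $\operatorname{Log}t\le E_k$, then its value is at most $3K$.*

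**Proof.** We have $V_k\le3E_k$. If $V_j\le3E_j$, then

$$
V_{j-1}\le E_{j-1}+\operatorname{Log}(3E_j)\le2E_{j-1}+\log3\le3E_{j-1}. \qquad ∎
$$

Given the infinite sequence in the theorem, Lemma 9 applied to a long enough initial segment shows that $\Lambda_t(u)\le3K$ for every $t$. The weight is then bounded by Theorem 3.

Conversely, if the weight is bounded, Theorem 3 gives a $K$ with $\Lambda_t(u)<K$ for all $t$. A chain of value below $K$ has $V_j\le E_j$ for all $j$. Hence $\kappa_j\le E_{j-1}$ and $\operatorname{Log}t\le E_k$. Letting $t$ grow, we obtain arbitrarily long chains with $\kappa_j\le E_{j-1}$.

Put $z_0^*=u$, and let $z_j^*$ be the largest $z\geq0$ with $\kappa(z,z_{j-1}^*)\le E_{j-1}$. By induction, using the continuity and monotonicity of $a$, this point exists and is at least the $j$-th point of every such chain. This gives the required infinite sequence. ∎

## C. Calculation of Growth Rates

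### C.1 Proof of Theorem 6

**The hierarchy.** Every $F_\gamma$ is increasing, and satisfies $F_\gamma(n)\ge4^n$ and $F_\gamma(4^n)\ge4^{F_\gamma(n)}$. This is clear for $\gamma=0$. If it holds below $\gamma\ge1$, then $F_\gamma(n)\geq F_{\gamma[n]}(n)\ge4^n$ and

$$
F_\gamma(n+1)\ge F_{\gamma[1]}\circ\dots\circ F_{\gamma[n]}(4^n)\ge4^{F_\gamma(n)}, \tag{11}
$$

which gives the other two properties for $\gamma$.

**Costs and budgets.** Let $Q=\frac12S_\beta$. By (C2), we may restrict to chains in $Q$. For $z<z'$ in $Q$, a number $r$ is rounded into $(z,z']$ exactly when $r\in(z,z']$, and its rounded value lies in $[r,z']$. So $\frac12(z'-z)^2\le a(z,z')\le(z'-z)^2$, that is,

$$
2\log\frac1{z'-z}\le\kappa(z,z')\le2\log\frac1{z'-z}+\log2 . \tag{12}
$$

Given a chain and an initial *budget* $B_0$, put $B_j=\operatorname{Exp}(B_{j-1}-\kappa_j)$. Call the chain *affordable* if $\kappa_j\le B_{j-1}$ for all $j$. By eq. 3, its value is at most $B_0$ exactly when it is affordable and $B_k\ge\operatorname{Log}t$.

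We next define *cells*, each with a type and a depth. The interval $(0,\frac12]$ is a cell of type $\beta$ and depth $1$. A cell $(r-2^{-d},r]$ of type $\gamma\ge1$ and depth $d$ consists of $r$ and the cells

$$
J_j=(r-2^{1-j-d},\,r-2^{-j-d}],\qquad j\ge1,
$$

of type $\gamma[j]$ and depth $d+j$. The only point of $Q$ in a cell of type $0$ is its right endpoint.

**Lemma 10.** *Let $n\ge1$ be an integer. Suppose an affordable chain starts in a cell of type $\gamma$ with budget at most $n\log4$. Then its budgets are at most $F_\gamma(n)$, up to and including its first point outside the cell.*

**Proof.** We use induction on $\gamma$. The initial budget and the budget after the first link are at most $4^n$. This settles the case where the first link leaves the cell, which always happens for $\gamma=0$.

Otherwise that link ends in some $J_j$. Its length is less than $2^{1-j-d}\le2^{-j}$, so its cost exceeds $j\log4$ by eq. 12. Hence $j\le n-1$, and the budget is now at most $4^n\le F_{\gamma[n]}(n)$.

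The chain then visits some of $J_{n-1},\dots,J_1$, in that order. If it enters $J_i$ with budget at most an integer $m\ge1$, then by induction its budget is at most $F_{\gamma[i]}(m)$ until it has left $J_i$. Composing these increasing functions gives the bound $F_\gamma(n)$. ∎

**Lemma 11.** *Take a cell of type $\gamma$ and depth $d$, and an integer $n\ge d$. With initial budget at least $8n$, there is an affordable chain from its right endpoint to its left endpoint whose final budget is at least $8F_\gamma(n)$.*

**Proof.** If $\gamma=0$, take one link to the left endpoint. Otherwise take one link to the right endpoint of $J_n$. In either case the length is at least $2^{-2n}$, so the cost is at most $2n\log4+\log2\le3.5n$. The new budget is at least $e^{4.5n}-1\ge8\cdot4^n$. This settles $\gamma=0$.

For $\gamma\ge1$, the cells $J_n,\dots,J_1$ have depth at most $2n\le4^n$. Crossing them by induction leaves a budget of at least

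$$
8F_{\gamma[1]}\circ\dots\circ F_{\gamma[n]}(4^n)\ge8F_\gamma(n). \qquad ∎
$$

**Conclusion.** Let $n=F_\beta^{-1}(t)$, and assume $n\ge3$. By eq. 11, $t>F_\beta(n-1)\ge4^{F_\beta(n-2)}$, so $\operatorname{Log}t>F_\beta(n-2)$. Lemma 10, applied to the cell $(0,\frac12]$, gives $\Lambda_t(\frac12)\ge(n-2)\log4$.

For the reverse bound, start at $\frac12$ with budget

$$
(n+1)\log4+\log2+\operatorname{Log}\big(8(n+1)\big).
$$

The link to the right endpoint of $J_n$ has length $2^{-n-1}$, so it leaves a budget of at least $8(n+1)$. The cells $J_n,\dots,J_1$ have depth at most $n+1$. By Lemma 11, we reach $0$ with budget at least $8F_\beta(n)\ge\operatorname{Log}t$. Thus

$$
\Lambda_t(\tfrac12)=n\log4+O(\log n),
$$

and Theorem 3 completes the proof. ∎

### C.2 Proof of Corollary 7

The sentence is true by Theorem 6.

The atoms of $\mu_{\varepsilon_0}$ have dyadic positions and masses. They can be enumerated effectively, and their total mass is one. The logistic loss has $0<\phi<1$ and $|\phi'|\le1$. By induction on eq. 2, omitting atoms of total mass $\delta$ therefore changes $f_t$ by at most $2^t\delta$ in the uniform norm. So $f_t(1)-f_t(\frac12)$ is computable to any accuracy, uniformly in $t$, and the stated relation is $\Sigma_1$.

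Define $\Phi_0(n)=n+1$, $\Phi_{\gamma+1}(n)=\Phi_\gamma^{\circ n}(n)$, and $\Phi_\gamma(n)=\Phi_{\gamma[n]}(n)$ at limits. We use the following classical theorem (Wainer, 1970; Buchholz and Wainer, 1987): *every computable function that PA proves total is eventually smaller than $\Phi_{\varepsilon_0}$.* By induction on $\gamma$, $F_\gamma\ge\Phi_\gamma$ on the positive integers.

Suppose PA proved the sentence. Searching for a witness would give a provably total function $h$ with $f_{h(n)}(1)-f_{h(n)}(\frac12)>2n$. Since $\log4<2$, Theorem 6 implies $h(n)>F_{\varepsilon_0}(n)\ge\Phi_{\varepsilon_0}(n)$ for all large $n$. This contradicts the theorem just quoted. ∎

### C.3 Proof of Corollary 8

In the orthonormal basis $\mathbf e_n=\sqrt N\,\mathbf 1_{((n-1)/N,\,n/N)}$, these data are the uniform distribution on $\{1/N,\dots,1\}$. Let $\lambda'$ and $\lambda''$ be the weights of the second-to-last and last gaps. The validation point has margin $\sqrt N(\lambda'-N^3\lambda'')$. By Theorem 4, this tends to $+\infty$.

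For $t\ge1$, we have $\lambda''(t)\ge\lambda''(1)=1/(2N^2)$. The chain $(N-2)/N>\dots>1/N>0$ has $N-2$ links, each of cost $2\log N$. Apply Lemma 9 with $K=2\log N$, and then Theorem 3. This gives

$$
\lambda'(t)\le6\log N+C\qquad\text{for }t\le\operatorname{Exp}^{\circ(N-1)}(2\log N),
$$

where $C$ does not depend on $N$. For large $N$ the right side is below $N/2\le N^3\lambda''(t)$, so the margin is negative throughout this range. ∎

## References

W. Buchholz, A. Cichon and A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Mathematical Logic Quarterly* 40, 1994.

W. Buchholz and S. Wainer. Provably computable functions and the fast growing hierarchy. *Contemporary Mathematics* 65, 1987.

L. van den Dries, J. van der Hoeven and E. Kaplan. Logarithmic hyperseries. *Transactions of the AMS* 372, 2019.

J. Erickson, G. Nivasch and J. Xu. Fusible numbers and Peano arithmetic. *Logical Methods in Computer Science* 18, 2022.

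F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit. Iterated logarithms and gradient flows. arXiv:1802.04123, 2018.

F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit. Semistability, modular lattices, and iterated logarithms. *Journal of Differential Geometry* 123, 2023.

A. Herschfeld. On infinite radicals. *American Mathematical Monthly* 42, 1935.

A. Ibáñez Núñez. Refined Harder–Narasimhan filtrations in moduli theory. Preprint, 2023.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

J. Ketonen and R. Solovay. Rapidly growing Ramsey functions. *Annals of Mathematics* 113, 1981.

L. Kirby and J. Paris. Accessible independence results for Peano arithmetic. *Bulletin of the London Mathematical Society* 14, 1982.

S. T. Lam. Semistability and asymptotics of geometric flows. arXiv:2606.09235, 2026.

M. S. Nacson, J. D. Lee, S. Gunasekar, P. H. P. Savarese, N. Srebro and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

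J. Schreier. Ein Gegenbeispiel zur Theorie der schwachen Konvergenz. *Studia Mathematica* 2, 1930.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research* 19, 2018.

S. S. Wainer. A classification of the ordinal recursive functions. *Archiv für mathematische Logik und Grundlagenforschung* 13, 1970.
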